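# A Sharp Square Root Condition on the Restoration Phase of a Line Search Filter SQP Method

Claude

*Autonomous unpublished manuscript*

We determine what the restoration phase of Jin's line search filter SQP method must deliver. The assumptions are those of the original paper: bounded iterates, smooth functions, linearly independent gradients of the most violated constraints, and bounded, uniformly positive definite matrices. If a restoration called at constraint violation $\theta$ raises the objective by $o(\sqrt\theta)$, then some limit point is a KKT point, for every switching exponent $s>0$. If moreover $s>1/2$, every limit point is a KKT point. Both thresholds are exact. With a rise of $O(\sqrt\theta)$, the method can converge to a non-KKT point from an open set of starting points when minimizing a linear function over a disc. The published convergence theorem is therefore false as stated. For $s\le1/2$, a non-KKT limit point can occur even if restoration never raises the objective.

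## 1. Introduction

We study a filter method for the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j\in I=\{1,\dots,m\},\tag{P}$$

where $x\in R^n$. Infeasibility is measured by $\theta(x)=\max\{0,g_1(x),\dots,g_m(x)\}$.

Filter methods, introduced by Fletcher and Leyffer [1], accept a trial point if it improves either $f$ or $\theta$ relative to certain earlier iterates. When no such point is found, a restoration phase supplies one. The convergence theories of Fletcher et al. [2, 3] and of Wächter and Biegler [4] treat restoration as a black box and yield one KKT limit point. This is possible because restoration is not called near a feasible nonstationary point. In the line search theory [4], which is still the model for new methods [5], this fact rests on two requirements. The step must satisfy the linearized constraints, and the exponent $s$ of $\theta$ in the switching condition must exceed one.

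A second approach is due to Gonzaga, Karas, and Vanti [6], Ribeiro, Karas, and Gonzaga [7], and Periçaro, Ribeiro, and Karas [8]. They assume that, near a feasible nonstationary point, each iteration lowers $f$ by a multiple of the square root of the slack left by the filter. They verify this for methods whose feasibility steps have length $O(\theta)$. With a slanting filter, every limit point is then stationary [7].

The method of Jin [9] fits neither theory. Its subproblem, a variant of that of Pantoja and Mayne [10], allows the linearized violation to be as large as the current violation, and its exponent satisfies $s\in(0,1)$. Restoration can therefore be called, and can raise $f$, arbitrarily near nonstationary points. Nevertheless, [9] treats restoration as a black box, and its Theorem 18 asserts that a KKT limit point exists. The proof has a gap, since the passage from (46) to (47) in [9] needs $s>1$. This raises a question that does not arise in [2–4]: how much of the objective may restoration give back?

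In this paper we answer that question under the assumptions of [9]. The main result is the inequality

$$\limsup_{k\to\infty}\|d_k\|\le\Gamma\,\limsup_{k\to\infty,\ k\in\mathscr A}\frac{[f(x_{k+1})-f(x_k)]_+}{\sqrt{\theta(x_k)}},$$

where $d_k$ is the search direction, $\mathscr A$ is the set of iterations that augment the filter, and $\Gamma$ is explicit. It holds for every $s>0$ and the standard filter envelope. It needs neither linearized feasibility nor a decrease of $f$ at each iteration. Examples show that it is sharp up to a factor depending only on two parameters of the algorithm.

Consequently, if restoration raises $f$ by $O(\theta^\beta)$, a KKT limit point is guaranteed exactly when $\beta>1/2$. All limit points are guaranteed to be KKT points exactly when $\beta>1/2$ and $s>1/2$.

The tradeoff between a gain $\ell$ in $f$ and a loss $\ell^2$ in $\theta$ is the one used in [6, 7]. The new ingredient is a window that the filter never closes, however many entries it receives (Lemma 8). Since backtracking tries long steps first, it finds this window even when all short steps are blocked.

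Section 2 recalls the acceptance tests, and Section 3 states the algorithm. The convergence results are proved in Section 4. Section 5 contains the examples, and Section 6 concludes.

## 2. The Line Search Filter Technique

Fix $\gamma_f,\gamma_\theta,\eta,\rho\in(0,1)$ and $\delta,s,u>0$. These ranges contain those of [9], where $s$ is called $s_\theta$. We write

$$\kappa=1-\gamma_\theta,\qquad f_k=f(x_k),\qquad\theta_k=\theta(x_k),\qquad m_k=\nabla f(x_k)^Td_k.$$

The filter $\mathscr F_k$ is a set of forbidden pairs, with $\mathscr F_1=\{(\theta,f):\theta\ge u\}$. A point $y$ is *acceptable* if $(\theta(y),f(y))\notin\mathscr F_k$. Augmenting the filter at iteration $k$ means adding the region

$$\mathscr G_k=\{(\theta,f):\theta\ge\kappa\theta_k,\ f\ge f_k-\gamma_f\theta_k\}.$$

For a trial point $y=x_k+\alpha d_k$ with $m_k<0$, the sufficient reduction, switching, and Armijo conditions are, respectively,

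$$\theta(y)\le\kappa\theta_k\quad\text{or}\quad f(y)\le f_k-\gamma_f\theta_k,\tag{1}$$

$$-\alpha m_k>\delta\theta_k^s,\tag{2}$$

$$f(y)\le f_k+\eta\alpha m_k.\tag{3}$$

An acceptable trial point *passes* in two cases. It passes as an $f$-type step if (2) and (3) hold. It passes as an $h$-type step if (2) fails and (1) holds. Backtracking is abandoned below

$$\alpha_k^{\min}=\min\left\{\gamma_\theta,\ \frac{\gamma_f\theta_k}{-m_k},\ \frac{\delta\theta_k^s}{-m_k}\right\}.\tag{4}$$

In particular, (2) implies $\alpha>\alpha_k^{\min}$.

## 3. Description of the Algorithm

Given a symmetric positive definite matrix $B_k$ and $b_k>0$, let $(d_k,t_k)$ solve

$$\begin{aligned}\min\ &\nabla f(x_k)^Td+\tfrac12d^TB_kd+b_kt\\ \text{s.t. }&g_j(x_k)+\nabla g_j(x_k)^Td\le t\ \ (j\in I),\qquad0\le t\le\theta_k.\end{aligned}\tag{5}$$

The solution is unique. A feasible pair is the solution if and only if there are nonnegative multipliers $\lambda_k,\mu_k,\bar\mu_k$ with

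$$\begin{gathered}\nabla f(x_k)+B_kd_k+\sum_j(\lambda_k)_j\nabla g_j(x_k)=0,\qquad b_k=\|\lambda_k\|_1+\mu_k-\bar\mu_k,\\(\lambda_k)_j\big(g_j(x_k)+\nabla g_j(x_k)^Td_k-t_k\big)=0,\qquad\mu_kt_k=\bar\mu_k(\theta_k-t_k)=0.\end{gathered}\tag{6}$$

Multiplying the first equation by $d_k$ gives $m_k\le-d_k^TB_kd_k+\|\lambda_k\|_1(\theta_k-t_k)$. If $t_k<\theta_k$, then $\|\lambda_k\|_1\le b_k$. Hence

$$m_k\le-d_k^TB_kd_k+b_k\theta_k.\tag{7}$$

**Algorithm 1** (Jin [9]).

*Step 1.* Choose $x_1$ with $\theta(x_1)<u$, a matrix $B_1$, and $b_1,\delta_1,\delta_2>0$. Set $k=1$.

*Step 2.* Solve (5). If $d_k=0$ and $t_k=0$, stop; $x_k$ is a KKT point.

*Step 3.* If $d_k=0$ and $t_k>0$, take the null step $x_{k+1}=x_k$ and go to Step 6.

*Step 4.* If $m_k<0$, try $\alpha=1,\rho,\rho^2,\dots$ as long as $\alpha\ge\alpha_k^{\min}$. Take the first trial point that passes as $x_{k+1}$ and go to Step 6.

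*Step 5.* If $m_k\ge0$ or no trial point passes, call restoration. It returns an acceptable point $x_{k+1}$ satisfying (1).

*Step 6.* After an $h$-type step or a restoration, set $\mathscr F_{k+1}=\mathscr F_k\cup\mathscr G_k$. Otherwise keep the filter.

*Step 7.* Set $b_{k+1}=b_k+\delta_2$ if $b_k<\min\{\|d_k\|^{-1},\|\lambda_k\|_1+\delta_1\}$, and $b_{k+1}=b_k$ otherwise. Choose $B_{k+1}$, increase $k$, and return to Step 2.

*Remark 2.* The printed algorithm in [9] goes directly from restoration to the next subproblem. We augment the filter after restoration, as [4] does and as the proof of [9, Lemma 6] presupposes. It makes no difference below whether $b_k$ is updated after restoration.

*Remark 3.* Let $\mathscr A$ be the set of iterations that augment the filter, and let $\mathscr R\subseteq\mathscr A$ be the set of restorations. By construction, $\theta_k<u$ for all $k$, and

$$\theta_k\le\kappa\theta_j\quad\text{or}\quad f_k\le f_j-\gamma_f\theta_j\qquad(j\in\mathscr A,\ k>j).\tag{8}$$

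By induction, $\theta_j>0$ for $j\in\mathscr A$. Indeed, if $\theta_k=0$ and $d_k\ne0$, then $m_k<0$ by (7), $\alpha_k^{\min}=0$, and (2) holds for every $\alpha$. All small steps are acceptable and satisfy (3), so the iteration is of $f$-type.

## 4. Global Convergence of the Algorithm

We consider an infinite run in which restoration always returns a point. The assumptions are those of [9].

**Assumptions**

(A1) The iterates lie in a compact set $X$.

(A2) The functions $f$ and $g_j$ are twice continuously differentiable.

(A3) For $x\in X$, the gradients $\nabla g_j(x)$ with $j\in I(x)=\{j:g_j(x)=\theta(x)\}$ are linearly independent.

(A4) There are $q\ge p>0$ with $p\|d\|^2\le d^TB_kd\le q\|d\|^2$ for all $k$ and $d$.

The first two lemmas are essentially known [4, 9]. We include proofs so as not to depend on the analysis in [9].

**Lemma 4.** *If $x_k\to\bar x$ and $d_k\to0$ along a subsequence, and $\theta(\bar x)=0$, then $\bar x$ is a KKT point. Moreover, $b_k\le\bar b$ and $\|d_k\|\le M_d$ for some constants $\bar b,M_d$, and there are only finitely many null steps.*

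*Proof.* Let $x_k\to\bar x$ and $d_k\to0$ along a subsequence, with $\bar x$ feasible or not. The constraints of (5) give $t_k\to\theta(\bar x)$. Thus eventually $(\lambda_k)_j=0$ for $j\notin I(\bar x)$. By (6), (A3), and (A4), the multipliers $\lambda_k$ converge along the subsequence. If $\theta(\bar x)=0$, the limit of (6) gives the KKT conditions.

If $b_k\to\infty$, Step 7 yields a subsequence with $d_k\to0$ and $\|\lambda_k\|_1\to\infty$. By (A1), this contradicts the preceding paragraph. So $b_k$ is bounded, and (7) then bounds $d_k$. At a null step $\mu_k=0$, so $b_k\le\|\lambda_k\|_1$ and $b_k$ is increased. This can happen only finitely often. □

From now on all indices are taken after the last null step. Choose $M,M_f>0$ such that, for $x\in X$ and $\|w\|\le M_d$,

$$g_j(x+w)\le g_j(x)+\nabla g_j(x)^Tw+M\|w\|^2,\qquad f(x+w)\le f(x)+\nabla f(x)^Tw+M_f\|w\|^2.$$

For $\alpha\in(0,1]$ and $\ell=\alpha\|d_k\|$, it follows that

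$$\theta(x_k+\alpha d_k)\le(1-\alpha)\theta_k+\alpha t_k+M\ell^2\le\theta_k+M\ell^2,\tag{9}$$

$$f(x_k+\alpha d_k)\le f_k+\alpha m_k+M_f\ell^2.\tag{10}$$

**Lemma 5.** *We have $\theta_k\to0$.*

*Proof.* Fix $\varepsilon>0$. Only finitely many $j\in\mathscr A$ have $\theta_j\ge\varepsilon$, since otherwise a convergent subsequence of the pairs $(\theta_j,f_j)$ would violate (8).

Let $k<k'$ be later indices with $\theta_k,\theta_{k'}\ge\varepsilon$. Iteration $k$ is of $f$-type, so $f_{k+1}\le f_k-\eta\delta\varepsilon^s$. If no index of $\mathscr A$ lies between $k$ and $k'$, then $f_{k'}\le f_{k+1}$. Otherwise let $j$ be the first such index. Then $\theta_{k'}>\theta_j$, and (8) gives $f_{k'}\le f_j\le f_{k+1}$. In both cases $f_{k'}\le f_k-\eta\delta\varepsilon^s$. Since $f$ is bounded on $X$, only finitely many indices have $\theta_k\ge\varepsilon$. □

The next lemma describes how line search steps change the objective.

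**Lemma 6.** *(a) Every $h$-type step satisfies $f_{k+1}-f_k\le(M_f/p)(\delta\theta_k^s+\bar b\theta_k)$.*

*(b) Fix $N>0$. For all large $k$ with $\|d_k\|\ge N$, we have $m_k\le-\frac p2\|d_k\|^2$. If in addition $k\notin\mathscr R$, then $f_k-f_{k+1}\ge\frac12\eta pN\|x_{k+1}-x_k\|$.*

*Proof.* (a) Since (2) fails, (7) gives $p\alpha\|d_k\|^2\le\delta\theta_k^s+\bar b\theta_k$. Now use (10), with $m_k<0$ and $\alpha\le1$.

(b) The first claim follows from (7) and Lemma 5. It then suffices to check that the accepted step satisfies (3). This is part of the test for $f$-type steps. For $h$-type steps, $\alpha\le2\delta\theta_k^s/(pN^2)\to0$, so (3) follows from (10). □

Individual rises of $f$ cannot accumulate beyond a geometric series. The idea goes back to [6], where rises of order $\theta$ are considered.

**Lemma 7.** *Let $C,\sigma>0$, and suppose that $f_{l+1}-f_l\le C\theta_l^\sigma$ for all $l\in\mathscr A$ with $l\ge k_0$. Put $T=\sup_{k\ge k_0}\theta_k$. Then*

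$$f_k\le f_j+\frac{CT^\sigma}{1-\kappa^\sigma}\qquad(k_0\le j\le k),\tag{11}$$

*and $\{f_k\}$ converges.*

*Proof.* Let $l_0$ be the last index minimizing $f_l$ over $j\le l\le k$. If $l_i<k$, let $l_{i+1}$ be the last index minimizing $f_l$ over $l_i<l\le k$. The construction ends with $l_r=k$, and

$$f_{l_0}\le f_j,\qquad f_{l_i}<f_{l_{i+1}}\le f_{l_i+1}\quad(i<r).$$

Thus iteration $l_i$ raises $f$, so $l_i\in\mathscr A$. By (8), $\theta_{l_{i+1}}\le\kappa\theta_{l_i}$. Therefore $f_k-f_j\le\sum_{i<r}C(\kappa^iT)^\sigma$, which proves (11). Letting $k_0\to\infty$ and using Lemma 5 gives $\limsup f_k\le\liminf f_k$. □

Define the rise rates

$$\omega=\limsup_{k\to\infty,\ k\in\mathscr A}\frac{[f_{k+1}-f_k]_+}{\sqrt{\theta_k}},\qquad\omega_{\mathscr R}=\limsup_{k\to\infty,\ k\in\mathscr R}\frac{[f_{k+1}-f_k]_+}{\sqrt{\theta_k}}.$$

An upper limit over a finite index set is taken to be zero. The following lemma is the key step.

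**Lemma 8.** *Let $\omega<\omega'<\infty$. Then $f_k$ converges to a limit $F$, and there are arbitrarily small $T>0$ for which the window*

$$Z_T=\left\{(\theta,f):\ \theta<T,\ \ f<F-\frac{\omega'\sqrt T}{1-\sqrt\kappa}-\gamma_fT\right\}$$

*meets none of the filters $\mathscr F_k$.*

*Proof.* For every large $k_0$, Lemma 7 applies with $C=\omega'$ and $\sigma=1/2$. If $\theta_k=0$ for all large $k$, then only finitely many regions are added. Each has $\kappa\theta_j>0$, so every small $T$ will do.

Otherwise take $T=\sup_{k\ge k_0}\theta_k$. Then $0<T\le u$, and $T\to0$ as $k_0\to\infty$. Let $(\theta,f)\in Z_T$. Letting $k\to\infty$ in (11) gives

$$f<f_j-\gamma_fT\qquad\text{for all }j\ge k_0.\tag{12}$$

So the pair lies neither in $\mathscr F_1$ nor in any $\mathscr G_j$ with $j\ge k_0$.

Suppose that it lies in $\mathscr G_j$ with $j\in\mathscr A$ and $j<k_0$. Then $\kappa\theta_j<T$, so $\theta_k>\kappa\theta_j$ for some $k\ge k_0$. By (8), $f_k\le f_j-\gamma_f\theta_j\le f$. This contradicts (12). □

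**Theorem 9.** *Under (A1)–(A4), for every $s>0$,*

$$\limsup_{k\to\infty}\|d_k\|\le\Gamma\omega,\qquad\liminf_{k\to\infty}\|d_k\|\le\Gamma\omega_{\mathscr R},\qquad\text{where }\ \Gamma=\frac{\sqrt M}{p\rho(1-\sqrt\kappa)}.\tag{13}$$

*Proof.* Suppose that the first inequality fails. Choose $\omega'>\omega$, $N>0$, and $\nu\in(0,1)$ such that $\nu N>\Gamma\omega'$ and $\|d_k\|\ge N$ on an infinite index set $\mathscr K$. Fix $T$ from Lemma 8 so small that $\ell_0=\nu\sqrt{T/M}$ satisfies

$$\ell_0<N,\qquad M_f\ell_0\le\tfrac12(1-\eta)pN,\qquad p\rho N\ell_0-M_f\ell_0^2>\frac{\omega'\sqrt T}{1-\sqrt\kappa}+\gamma_fT.\tag{14}$$

The last inequality can be met because $\nu N>\Gamma\omega'$.

For $k\in\mathscr K$, let $\alpha$ be the largest trial step size $\rho^i$ with $\ell=\alpha\|d_k\|\le\ell_0$. Then $\ell>\rho\ell_0$. By (7), (9), and (10), the point $y=x_k+\alpha d_k$ satisfies

$$\theta(y)\le\theta_k+\nu^2T,\qquad f(y)\le f_k+\bar b\theta_k-p\rho N\ell_0+M_f\ell_0^2.$$

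Since $\theta_k\to0$ and $f_k\to F$, the pair $(\theta(y),f(y))$ lies in $Z_T$ for all large $k\in\mathscr K$. Hence $y$ is acceptable.

By Lemma 6(b), $-\alpha m_k\ge\frac12pN\ell>\frac12p\rho N\ell_0$. So (2) holds for large $k\in\mathscr K$, and (3) follows from (10) and (14). The line search therefore accepts $\alpha$ or a larger step size. A larger one also satisfies (2), so the iteration is of $f$-type and

$$f_k-f_{k+1}\ge\tfrac12\eta p\rho N\ell_0$$

for all large $k\in\mathscr K$. This contradicts the convergence of $f_k$.

Now suppose that $\liminf\|d_k\|>\Gamma\omega_{\mathscr R}$. By Lemma 6(b), only restorations raise $f$ for large $k$. Thus $\omega=\omega_{\mathscr R}$, which contradicts the first inequality. □

**Theorem 10.** *Suppose that (A1)–(A4) hold and that $[f_{k+1}-f_k]_+=o(\sqrt{\theta_k})$ for $k\in\mathscr R$. Then all limit points are feasible, and the following statements hold.*

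*(i) For every $s>0$, at least one limit point is a KKT point.*

*(ii) If $s>1/2$, then $d_k\to0$ and every limit point is a KKT point.*

*(iii) If also $\theta_{k+1}\le\kappa\theta_k$ and $\|x_{k+1}-x_k\|=O(\sqrt{\theta_k})$ for $k\in\mathscr R$, then every limit point is a KKT point, for every $s>0$.*

*Proof.* Feasibility is Lemma 5. Since $\omega_{\mathscr R}=0$, Theorem 9 gives $\liminf\|d_k\|=0$, and (i) follows from Lemma 4. If $s>1/2$, Lemma 6(a) gives $\omega=0$, and (ii) follows in the same way.

For (iii), suppose that a limit point $\bar x$ is not a KKT point. By Lemma 4, there are $r,N>0$ such that $\|d_k\|\ge N$ for all large $k$ with $x_k\in V=\{x:\|x-\bar x\|\le2r\}$. Put

$$\Psi_k=f_k+c\sqrt{\theta_k},\qquad c=\frac{\eta pN}{4\sqrt M}.$$

This sequence converges, by Lemmas 5 and 6(a) and by Lemma 7 with $\sigma=\min\{s,1/2\}$.

Let $k$ be large and $x_k\in V$. If $k\notin\mathscr R$, then (9) gives $\sqrt{\theta_{k+1}}\le\sqrt{\theta_k}+\sqrt M\|x_{k+1}-x_k\|$. Lemma 6(b) then yields $\Psi_k-\Psi_{k+1}\ge\frac14\eta pN\|x_{k+1}-x_k\|$. If $k\in\mathscr R$, then $\Psi_k-\Psi_{k+1}\ge(c(1-\sqrt\kappa)-o(1))\sqrt{\theta_k}$. In both cases

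$$\Psi_k-\Psi_{k+1}\ge c'\|x_{k+1}-x_k\|$$

with a fixed $c'>0$.

Every late passage from within distance $r$ of $\bar x$ to the outside of $V$ thus lowers $\Psi_k$ by at least $c'r$. There are only finitely many such passages, so $x_k\in V$ for all large $k$. This contradicts $\liminf\|d_k\|=0$. □

*Remark 11.* Near a feasible point with linearly independent active gradients, the distance from $x$ to the feasible set is $O(\theta(x))$ [11]. Restoration by projection therefore meets all the conditions of (iii). So does any admissible restoration that moves by $O(\theta_k)$ and achieves $\theta_{k+1}\le\kappa\theta_k$.

For comparison, we record the case in which no condition on restoration is needed. The argument is that of Wächter and Biegler [4].

**Proposition 12.** *Suppose that (A1)–(A4) hold, $s>1$, and $t_k=0$ for all large $k$. Then some limit point is a KKT point.*

*Proof.* Otherwise $\liminf\|d_k\|>0$. Let $k$ be large with $\theta_k>0$, and take the largest $\alpha=\rho^i$ not exceeding $\theta_k/(2MM_d^2)$. By (9), (10), and Lemma 6(b), this step strictly lowers both $\theta$ and $f$ and satisfies (3). It is acceptable by (8). It satisfies (2) because $\alpha$ is of order $\theta_k$ and $s>1$.

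So all late iterations are of $f$-type, and $\omega=0$. Theorem 9 gives $d_k\to0$, a contradiction. □

## 5. Examples

We now show that the thresholds in Section 4 are exact. The examples are verified analytically, and the parameters of Algorithm 1 are fixed before the problem is chosen. We do not optimize the constants.

The first example is

$$\min\ -Le^Tx\quad\text{s.t.}\quad K(\|x\|^2-1)\le0,\qquad x\in R^2,\quad e=(1,0)^T.\tag{15}$$

Its only KKT point is $e$.

**Theorem 13.** *For any parameters of Algorithm 1 there are $K,L>0$, a constant matrix $B_k$, a restoration rule, and a nonempty open set of starting points for (15) with the following properties.*

*(i) Assumptions (A1)–(A4) hold.*

*(ii) Every restoration returns a feasible point, with $\|x_{k+1}-x_k\|=O(\sqrt{\theta_k})$ and $f_{k+1}-f_k=O(\sqrt{\theta_k})$.*

*(iii) The iterates converge to a point that is not a KKT point.*

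*If $s\le1$, one can also arrange that $t_k=0$ for all $k$.*

*Proof.* Write $\xi=e^Tx$ and $v=\|x\|^2-1$. Put

$$\sigma=\max\{1,2/b_1\},\quad B_k=(L/\sigma)I_2,\quad D=6/\rho^2,\quad E=(2D+1)/\rho,\quad c_0=\min\{\gamma_f,\delta u^{s-1}\}.$$

Choose $K\ge\max\{1/b_1,4/c_0\}$ so large that $U=u/K$ satisfies

$$U\le\min\{1/100,\ \gamma_\theta/8\},\qquad E\sqrt U\le(1-\sqrt\kappa)/20.\tag{16}$$

We treat two cases together, using a flag $\zeta$.

- *Case I* (for $s\le1$): $L=1$ and $\zeta=1$.
- *Case II* (for any $s$): $L=4b_1K$ and $\zeta=0$.

Restoration at $x_k$ returns the point of the upper unit semicircle with first coordinate $\xi_k-E\sqrt{v_k}$. This point is feasible, so it is acceptable and satisfies (1). The starting point is any point of the upper half-plane with $0.7<\xi<0.8$ and $\rho^2U<v<U$.

*The direction.* Let $\Omega$ be the part of the upper half-plane where $0.6\le\xi\le0.85$ and $0\le v<U$. For $x\in\Omega$, put $\Pi=I_2-xx^T/\|x\|^2$ and

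$$d=\sigma\Pi e-\frac{\zeta v}{2\|x\|^2}x,\qquad t=(1-\zeta)Kv,\qquad\lambda=\frac{L(\xi+\zeta v/(2\sigma))}{2K\|x\|^2}.$$

Then $\|\Pi e\|>1/2$, $\|d\|\ge\sigma/2$, $e^Td>0$, and $L/(4K)\le\lambda\le L/(2K)$.

In Case I we have $\lambda\le b_1\le b_k$. In Case II we have $\lambda\ge b_1$, and Step 7 never changes $b_k$ because $\|d\|^{-1}\le b_1$. In both cases (6) holds, so $(d,t)$ solves (5). A trial step of length $\ell=\alpha\|d\|$ gives

$$v(x+\alpha d)=(1-\zeta\alpha)v+\ell^2.\tag{17}$$

Every trial step lowers $f$ and satisfies (3), because $f$ is linear.

*The invariant.* A *round* consists of consecutive line search steps followed by one restoration. Let a round start at a point with first coordinate $\xi^0$. We maintain a number $H\in(0,U]$ such that the starting point and the filter at that moment have three properties.

(H1) Every point with $v<H$ is acceptable.

(H2) No point with $v\ge H$ and $\xi\le\xi^0+(D+1)\sqrt v$ is acceptable.

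(H3) The starting point has $v=0$ or $\rho^2H\le v<H$.

Initially these hold with $H=U$. We carry out the induction for iterates in $\Omega$ and check at the end that they stay there.

*Steps within a round.* We claim that every iterate of the round has $v_k<H$, and that the step lengths $\ell_k$ sum to at most $D\sqrt H$. Assume this up to $x_k$.

A trial point with violation $v'\ge H$ has $\ell\le\sqrt{v'}$ by (17). Its first coordinate is therefore at most $\xi^0+(D+1)\sqrt{v'}$, and (H2) rejects it. In particular, the unit step is rejected.

Suppose that a step size $\alpha$ is accepted. Then $v_{k+1}<H$, and we show that

$$v_{k+1}-v_k\ge\ell_k^2/2.\tag{18}$$

This is clear if $\zeta=0$ or $v_k=0$. In Case I we have $-m_k\le\|d_k\|$ and $\theta_k^s\ge u^{s-1}\theta_k$. Hence (4) and (16) give

$$\alpha\|d_k\|^2\ge\min\{\gamma_\theta/4,\ c_0Kv_k/2\}\ge2v_k,$$

and (18) follows from (17).

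Since $\theta$ increases, an $h$-type step can satisfy (1) only through the objective. This has two consequences.

First, the preceding trial $\alpha/\rho$ was rejected by the filter. If it satisfied (2), it also satisfied (3). If it did not satisfy (2), then $\alpha$ is of $h$-type, so $-\alpha m_k\ge\gamma_f\theta_k$, and $\alpha/\rho$ satisfied (1).

Second, a region $\mathscr G_j$ added during the present round contains no later trial point of the round. All such points have $f<f_{j+1}\le f_j-\gamma_f\theta_j$.

The trial $\alpha/\rho$ was thus rejected by the filter present at the start of the round. By (H1) and (17), $v_k+\ell_k^2/\rho^2\ge H$. Together with (18), this gives

$$\rho^2(H-v_k)\le\ell_k^2\le2(H-v_k),\qquad H-v_{k+1}\le(1-\rho^2/2)(H-v_k).$$

The step lengths therefore sum to at most

$$\frac{\sqrt{2H}}{1-\sqrt{1-\rho^2/2}}\le\frac{4\sqrt{2H}}{\rho^2}\le D\sqrt H,$$

which proves the claim.

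If the round starts with $v=0$, its first step gives $v=\ell^2\ge\rho^2H$. So all infeasible iterates of the round have $\rho^2H\le v_k<H$. On these iterates $\alpha_k^{\min}$ is bounded away from zero. Since the lengths have a finite sum, the round ends after finitely many steps.

*The next round.* Restoration returns a point whose first coordinate $\xi^+$ satisfies

$$\xi^0-E\sqrt H\le\xi^+\le\xi^0+D\sqrt H-E\rho\sqrt H=\xi^0-(D+1)\sqrt H.\tag{19}$$

Among the indices of $\mathscr A$ in this round, let $j$ have the smallest $v_j$. Put $H^+=\kappa v_j<\kappa H$. Then (H1) and (H3) hold for $H^+$.

For (H2), take a point with $v\ge H^+$ and $\xi\le\xi^++(D+1)\sqrt v$. If $v\ge H$, it was already forbidden. If $v<H$, then (19) gives $\xi\le\xi^0\le\xi_j$, so it is forbidden by $\mathscr G_j$.

*Conclusion.* The values of $\sqrt H$ over all rounds sum to at most $\sqrt U/(1-\sqrt\kappa)$. By (16) and (19), $0.65\le\xi_k\le0.85$ throughout. Line search steps have length at most $1/20$, so they cannot reach the lower half-plane. The iterates therefore stay in $\Omega$, which gives (i).

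On $\Omega$, $x$ is a Lipschitz function of $(\xi,v)$, which gives (ii). Finally, $\xi_k$ has finite total variation and $v_k\to0$. So $x_k$ converges to a point of the unit circle other than $e$. □

*Remark 14.* Theorem 13 disproves [9, Theorem 18]. For the parameter values used in [9], including $s=0.75$, Case I has $B_k=I_2$ and uses ordinary SQP directions. Case II shows that taking $s>1$ does not repair the theorem, since the bound $t\le\theta_k$ can remain active forever.

In both cases $M=K$, $p=L/\sigma$, and $\omega=\omega_{\mathscr R}=LE/\sqrt K$. Hence

$$\Gamma\omega=\frac{\sigma E}{\rho(1-\sqrt\kappa)},\qquad\text{while }\|d_k\|\ge\frac\sigma2.$$

Both inequalities in (13) are thus attained up to a factor depending only on $\rho$ and $\gamma_\theta$.

In the second example the rises of $f$ come entirely from $h$-type steps.

**Theorem 15.** *For any parameters with $s\le1/2$, there is a run satisfying (A1)–(A4), for a problem with quadratic objective and one convex quadratic constraint, that has a non-KKT limit point. In this run $t_k=0$ for all $k$, and every restoration strictly lowers both $f$ and $\theta$.*

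*Proof.* Let $x=(\xi,\psi,z)\in R^3$, write $y=\psi-2\xi$, and set

$$f=y^2-\xi^2,\qquad g=z+K\psi^2,\qquad d^TB_kd=d_\xi^2+d_\psi^2+b_1\big(\nabla g(x_k)^Td\big)^2.$$

Assumptions (A2)–(A4) hold along any bounded sequence. At a point with $0<\theta\le1$, subproblem (5) separates in the variables $d_\xi$, $d_\psi$, and $\nabla g^Td$. Its solution has $t=0$ and

$$\begin{gathered}d_\xi=4y+2\xi,\qquad d_\psi=-2y,\qquad\nabla f^Td=-(d_\xi^2+d_\psi^2),\\\theta(x+\alpha d)=(1-\alpha)\theta+K\alpha^2d_\psi^2.\end{gathered}\tag{20}$$

*The points.* Put $a=\delta/17$, $c_0=\min\{\gamma_f,\delta\}$, and $c_1=\min\{\gamma_\theta,c_0/20\}$. Define

$$\tau_{i+1}=\kappa^2\tau_i/4,\qquad\ell_i^2=a\sqrt{\tau_i},\quad\ell_i>0,$$

where $0<\tau_1<\min\{1,u\}$ is so small that $17\ell_1\le2$ and $\gamma_f\sqrt{\tau_1}<7a$. Let $\tau_i'>0$ solve $\tau_i'+c_1\tau_i'^2=\kappa\tau_i$, and choose $\tau_i''\in(\tau_i',\kappa\tau_i)$. Note that $\tau_i'\ge\kappa\tau_i/2$. The constant $K\ge1/a$ is chosen last and large.

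In the coordinates $(\xi,y,\theta)$, define

$$P_i=(\ell_i,\ y_i,\ \tau_i),\quad y_i=\sqrt{\tau_i''/(4K)}\le\ell_i/2,\qquad S_i=(-1,\ 1,\ \tau_i').$$

We show that the run $P_1,Q_1,S_1,P_2,Q_2,S_2,\dots$ is possible, where $Q_i$ is reached from $P_i$ by the unit step.

*The step from $P_i$.* Here $f(P_i)\le-\frac34a\sqrt{\tau_i}$ and

$$-\nabla f^Td\le17\ell_i^2=\delta\sqrt{\tau_i}\le\delta\tau_i^s,$$

so (2) fails. The unit step leads to

$$Q_i=(3\ell_i+4y_i,\ -4\ell_i-9y_i,\ \tau_i'').$$

Its violation is below $u$ and below $\kappa\theta_j$ for the current and every earlier iterate. The step is therefore accepted as an $h$-type step. Moreover, $f(Q_i)\ge7\ell_i^2>\gamma_f\tau_i''$.

*The line searches at $Q_i$ and $S_i$ fail.* At $Q_i$ we have $(d_\xi,d_\psi)=(-10\ell_i-28y_i,\ 8\ell_i+18y_i)$. At $S_i$ we have $(d_\xi,d_\psi)=(2,-2)$. Thus at both points

$$f\ge0,\qquad\theta\ge\tau_i',\qquad|d_\xi|\le2|d_\psi|\le4,\qquad d_\psi^2\ge\min\{4,64a\}\,\theta.$$

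By (4), every trial step size satisfies $\alpha\ge\min\{\gamma_\theta,\ c_0\theta/(5d_\psi^2)\}$. Hence $\alpha\ge c_1\theta$. Also $K\alpha d_\psi^2\ge2\theta$ once $K$ is large, independently of $i$. By (20), the trial values $\tilde\theta,\tilde f$ satisfy

$$\tilde\theta\ge\theta+c_1\theta^2\ge\kappa\tau_i,\qquad\tilde f\ge-5\alpha d_\psi^2-\alpha^2d_\xi^2\ge-9\alpha d_\psi^2\ge-18\sqrt{\tilde\theta/K}.$$

If $\tilde\theta\ge u$, the trial point is forbidden. Otherwise let $j\le i$ be the smallest index with $\kappa\tau_j\le\tilde\theta$. Then $\tilde\theta\le\Lambda\tau_j$, where $\Lambda=\max\{u/\tau_1,4/\kappa\}$. For $K$ so large that $18\sqrt{\Lambda/K}\le3a/4$, we obtain $\tilde f\ge f(P_j)$. The trial point is then forbidden by the region added at $P_j$. Restoration is therefore called at both points.

*The restorations.* The point $S_i$ has $f(S_i)=0<f(Q_i)-\gamma_f\theta(Q_i)$ and $\theta(S_i)<\theta(Q_i)<\kappa\tau_i$. It satisfies (1) and is acceptable, so restoration at $Q_i$ may return it.

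The point $P_{i+1}$ has $f<0$ and violation $\tau_{i+1}<\kappa\tau_i'$, which is below $\kappa\theta_j$ for all earlier iterates. So restoration at $S_i$ may return it.

The run is bounded, and $S_i$ converges to $(\xi,\psi,z)=(-1,-1,-K)$. There $\nabla f=(-2,2,0)^T$, while the last component of $\nabla g$ is $1$. This is not a KKT point. □

**Corollary 16.** *Fix the parameters of Algorithm 1 and $\beta\ge0$. Consider all infinite runs that satisfy (A1)–(A4) and $[f_{k+1}-f_k]_+=O(\theta_k^\beta)$ for $k\in\mathscr R$. The exact conditions for convergence are those in Table 1.*

Table 1: Exact conditions for global convergence.

| Conclusion | Holds for all such runs if and only if |
|---|---|
| Some limit point is a KKT point | $\beta>1/2$ |
| Every limit point is a KKT point | $\beta>1/2$ and $s>1/2$ |
| Some limit point is a KKT point, provided that $t_k\equiv0$ | $\beta>1/2$ or $s>1$ |

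*Proof.* Sufficiency follows from Theorem 10 and Proposition 12. Necessity follows from Theorem 13 for the first row, from Theorems 13 and 15 for the second, and from Case I of Theorem 13 for the third. □

## 6. Conclusion

Restoration cannot be treated as a black box in Jin's method, even when it returns feasible points of a convex problem. Under (A1)–(A4), convergence is governed by the rise of the objective, measured against the square root of the constraint violation. If restoration keeps this ratio tending to zero, a KKT limit point exists for every switching exponent. For exponents above one half, including the value $0.75$ used in [9], every limit point is then a KKT point. The condition cannot be relaxed to a bounded ratio, and the threshold one half for the exponent cannot be lowered without further restrictions on restoration.

## References

[1] R. Fletcher and S. Leyffer, "Nonlinear programming without a penalty function," *Mathematical Programming*, vol. 91, no. 2, pp. 239–269, 2002.

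[2] R. Fletcher, S. Leyffer, and P. L. Toint, "On the global convergence of a filter-SQP algorithm," *SIAM Journal on Optimization*, vol. 13, no. 1, pp. 44–59, 2002.

[3] R. Fletcher, N. I. M. Gould, S. Leyffer, P. L. Toint, and A. Wächter, "Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming," *SIAM Journal on Optimization*, vol. 13, no. 3, pp. 635–659, 2002.

[4] A. Wächter and L. T. Biegler, "Line search filter methods for nonlinear programming: motivation and global convergence," *SIAM Journal on Optimization*, vol. 16, no. 1, pp. 1–31, 2005.

[5] M. Xu and I. Shames, "Global convergence of a line-search filter differential dynamic programming method," arXiv:2606.01487, 2026.

[6] C. C. Gonzaga, E. Karas, and M. Vanti, "A globally convergent filter method for nonlinear programming," *SIAM Journal on Optimization*, vol. 14, no. 3, pp. 646–669, 2003.

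[7] A. A. Ribeiro, E. W. Karas, and C. C. Gonzaga, "Global convergence of filter methods for nonlinear programming," *SIAM Journal on Optimization*, vol. 19, no. 3, pp. 1231–1249, 2008.

[8] G. A. Periçaro, A. A. Ribeiro, and E. W. Karas, "Global convergence of a general filter algorithm based on an efficiency condition of the step," *Applied Mathematics and Computation*, vol. 219, no. 17, pp. 9581–9597, 2013.

[9] Z. Jin, "A globally convergent line search filter SQP method for inequality constrained optimization," *Journal of Applied Mathematics*, 2013.

[10] J. F. A. D. O. Pantoja and D. Q. Mayne, "Exact penalty function algorithm with simple updating of the penalty parameter," *Journal of Optimization Theory and Applications*, vol. 69, no. 3, pp. 441–467, 1991.

[11] S. M. Robinson, "Stability theory for systems of inequalities, Part II: differentiable nonlinear systems," *SIAM Journal on Numerical Analysis*, vol. 13, no. 4, pp. 497–513, 1976.
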